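\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[noadjust]{cite}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\hbt}{\hat{\bm{\theta}}}

\begin{document}

\title{FedLoDrop Revisited: A Short Proof of the Generalization Error Bound for Federated LoRA with Dropout}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dropout limits overfitting when a large language model is fine-tuned by federated low-rank adaptation (LoRA). Xie \emph{et al.} quantified this effect by a generalization error bound for their FedLoDrop framework. Their derivation passes through pointwise hypothesis stability (PHS) on the devices and on the server, and then quotes a second-moment theorem of Bousquet and Elisseeff. This paper gives a short, self-contained proof that uses neither PHS nor that theorem. Because the trained model is a minimizer, its generalization gap splits into an essentially nonnegative variable and an average of independent variables. The mean of the former and the variance of the latter are easy to bound, and one application of Markov's inequality combines them. The resulting bound is two-sided, is slightly smaller than the original, and tolerates the Taylor remainder that the original derivation neglects.
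\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Low-rank Adaptation, Dropout, Algorithmic Stability, Generalization Error
\end{IEEEkeywords}

\section{Introduction}
Low-rank adaptation (LoRA) \cite{hu} makes fine-tuning (FT) of large models affordable, but the adapters can overfit a small dataset. One remedy is to make the update sparse. Fu \emph{et al.} \cite{fu} modeled sparse FT by a quadratic penalty and bounded its generalization error through pointwise hypothesis stability (PHS). Lin \emph{et al.} \cite{lin} applied this analysis to LoRA with dropout. Xie \emph{et al.} \cite{xie} extended it to $K$ devices in the FedLoDrop framework. Their main result \cite[Theorem~3]{xie} states that, with probability at least $1-\delta$, the population risk $R$ and the empirical risk $\hat R$ of the trained model satisfy
\begin{equation}\label{eq:source}
R\le \hat R+\sqrt{\frac{C^2+\sum_{k=1}^K\frac{24C\eta^2}{\Lambda_{k}+2\lambda(2\gamma_k-\gamma_k^2)}}{2N\delta}}.
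\end{equation}
Here $N$ is the total sample size, $\gamma_k$ is the dropout rate of device $k$, and $\lambda$ is the penalty weight. The constants $C$, $\eta$ and $\Lambda_k$ describe the range, slope and curvature of the loss.

The probabilistic work behind \eqref{eq:source} is contained in a theorem of Bousquet and Elisseeff \cite[Theorem~11]{be}, which is quoted as Lemma~1 in \cite{xie}. Its proof expands the square of the generalization gap and estimates the cross terms by resampling. Feldman and Vondr\'ak \cite{fv} and Bousquet, Klochkov and Zhivotovskiy \cite{bkz} obtained second-moment bounds of optimal order for uniformly stable algorithms, again by estimating the correlation of each pair of samples. Nguyen-Cung and Nguyen \cite{nn} recently sharpened the bounds on higher moments by a longer argument. These results hold for algorithms that need not minimize anything.

For empirical risk minimizers, control of the mean gap is known to control its fluctuations as well \cite{rmp,ssss}. The work closest to ours is that of Shalev-Shwartz \emph{et al.} \cite{ssss}. They compare the trained model with a population minimizer and bound the expected absolute gap by the stability parameter plus $O(C/\sqrt N)$. However, Markov's inequality applied to that estimate gives a term of order $C/(\delta\sqrt N)$, whereas \eqref{eq:source} requires $C/\sqrt{N\delta}$.

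We show that the same comparison does give \eqref{eq:source} if one of its two parts is kept linear and the other is squared. The comparison is taken from \cite{ssss}, and our estimate of the mean gap is the classical perturbation argument for minimizers \cite{be,ssss,cp}. What we add is the way of combining them, which has the following benefits.
\begin{itemize}
\item {\bf A Short Self-contained Proof}: The argument consists of a leave-one-out estimate of the mean gap and one use of Markov's inequality. It involves no resampling and no correlations between samples, and it quotes no stability theorem.
\item {\bf The Full Bound}: We obtain \eqref{eq:source} with its stated constants, in two-sided form, and with room for a Taylor remainder. The losses need not be convex, and the devices may have different data distributions.
\end{itemize}

\section{Model of Federated LoRA with Dropout}
\subsection{Dropout as a Penalty}
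We use the regularized model of \cite[Section~III-A]{xie}, fix a training round, and suppress its index. A LoRA update is a product $\bm B\bm A$. Device $k$ erases each row of $\bm B$ and each column of $\bm A$ independently with probability $\gamma_k$. An entry of the product is therefore erased with probability $p_k=2\gamma_k-\gamma_k^2$. Let $\bm d_k$ be the indicator vector of the erased entries, and let $\theta_0\in\mathbb R^m$ be the pre-trained parameter. By linearity of expectation, the sparsity penalty at $u\in\mathbb R^m$ is
\[
\lambda\,\E\|\bm d_k\odot(u-\theta_0)\|^2=\lambda p_k\|u-\theta_0\|^2 .
\]

\subsection{Federated Objective}
Device $k$ holds $n_k\ge2$ samples $x_{k,1},\dots,x_{k,n_k}$ with law $P_k$ and has sample loss $\ell_k$. All $N=\sum_k n_k$ samples are independent. For $\bt=(\theta_1,\dots,\theta_K)$, define
\begin{align*}
\hat R(\bt)&=\frac1N\sum_{k=1}^K\sum_{j=1}^{n_k}\ell_k(\theta_k,x_{k,j}),\\
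R(\bt)&=\sum_{k=1}^K\frac{n_k}{N}\,\E_{x\sim P_k}\ell_k(\theta_k,x),\\
\Omega(\bt)&=\sum_{k=1}^K\frac{n_k}{N}\,\lambda p_k\|\theta_k-\theta_0\|^2 .
\end{align*}
The empirical and population objectives are $\hat F=\hat R+\Omega$ and $F=R+\Omega$. The penalty cancels in the generalization gap
\[
G=R-\hat R=F-\hat F .
\]

The trained model $\hbt$ minimizes $\hat F$ over a fixed set $\Theta\subseteq(\mathbb R^m)^K$. In \cite[Eq.~(16)]{xie}, each device minimizes its own summand, which is the case $\Theta=(\mathbb R^m)^K$. A model shared by all devices is the case $\Theta=\{\theta_1=\dots=\theta_K\}$. Our proof is the same for every $\Theta$.

Let $\hat F^{k,j}$ be obtained from $\hat F$ by replacing the average loss of device $k$ with its average over the samples other than $x_{k,j}$. Then
\begin{equation}\label{eq:loo}
(\hat F-\hat F^{k,j})(\bt)
=\sum_{i\ne j}\frac{\ell_k(\theta_k,x_{k,j})-\ell_k(\theta_k,x_{k,i})}{N(n_k-1)} .
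\end{equation}
Let $\hbt^{k,j}$ minimize $\hat F^{k,j}$ over $\Theta$, and put
\[
r_{k,j}=\|\hat\theta^{k,j}_k-\hat\theta_k\| .
\]
As in \cite{xie}, these minimizers are taken to exist. Each is a measurable function of the samples in its own objective, so $\hbt^{k,j}$ is independent of $x_{k,j}$.

\section{Theoretical Analysis}
This section states the hypotheses of \cite{xie} in precise form, bounds the mean gap, and converts that bound into \eqref{eq:source}.

\subsection{Conditions on the Loss}
The hypotheses of \cite[Theorem~3]{xie} are listed after Definition~1 and in Lemma~1 of that paper. The loss is $\eta$-Lipschitz, and its values at two samples differ by at most $C$. At the trained model, the Hessian of the average loss of device $k$ has eigenvalues at least $\Lambda_k$. Finally, the leave-one-out minimizers are ``close'' to the trained model.

Following \cite[Appendix~A]{xie} and \cite{lin}, $\Lambda_k$ is a nonrandom constant and refers to the loss without the penalty. Write
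\[
\mu_k=\Lambda_k+2\lambda(2\gamma_k-\gamma_k^2),\qquad S=\sum_{k=1}^K\frac1{\mu_k}.
\]
We take $\mu_k>0$, since \eqref{eq:source} is vacuous if some $\mu_k=0$. Only the following two consequences of the hypotheses are used.

\begin{assumption}[Loss Differences]\label{as:loss}
For all $k,x,x'$, the function $\ell_k(\cdot,x)-\ell_k(\cdot,x')$ is $2\eta$-Lipschitz and has absolute value at most $C$.
\end{assumption}

The penalty does not depend on the sample. Hence Assumption~\ref{as:loss} holds whether the $\eta$-Lipschitz condition is placed on the plain loss or on the penalized loss.

\begin{assumption}[Local Growth]\label{as:growth}
Almost surely, for all $k,j$,
\begin{equation}\label{eq:growth}
\hat F(\hbt^{k,j})-\hat F(\hbt)\ge\frac49\cdot\frac{n_k}{N}\,\mu_k\,r_{k,j}^2 .
\end{equation}
\end{assumption}

In the setting of \cite{xie}, the left side of \eqref{eq:growth} is $n_k/N$ times the increase in the penalized objective of device $k$. At $\hat\theta_k$, that objective has zero gradient and Hessian at least $\mu_kI$. The closeness hypothesis is used in \cite[Appendix~A]{xie} to equate the objective with its second-order Taylor polynomial. This gives \eqref{eq:growth} with $1/2$ in place of $4/9$.

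Assumption~\ref{as:growth} thus asks for less, as it permits a Taylor remainder of size $\mu_kr_{k,j}^2/18$. For example, if the Hessian is $L$-Lipschitz, the remainder is at most $Lr_{k,j}^3/6$, and ``close'' can be read as $r_{k,j}\le\mu_k/(3L)$.

\subsection{Generalization Error Bound}

\begin{lemma}\label{lem:mean}
Under Assumptions~\ref{as:loss} and~\ref{as:growth},
\[
\E\,G(\hbt)\le \frac{9\eta^2S}{N}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mean}.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:loss} and~\ref{as:growth}, for every $s>0$,
\begin{equation}\label{eq:tail}
\Pr\{|G(\hbt)|>s\}\le\frac{C^2+36\,s\,\eta^2S}{3Ns^2}.
\end{equation}
Consequently, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
|R(\hbt)-\hat R(\hbt)|\le\sqrt{\frac{\frac23C^2+24C\eta^2S}{2N\delta}} .
\end{equation}
In particular, \eqref{eq:source} holds.
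\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For $\lambda>0$, raising a dropout rate lowers $S$ and hence the bound on the gap, as concluded in \cite{xie}. Inequality \eqref{eq:tail} also separates the effect of dropout from that of sampling. Put $a=12\eta^2S/(N\delta)$, $b=C/\sqrt{3N\delta}$ and $s=a+b$. The right side of \eqref{eq:tail} is then $\delta(a/s+b^2/s^2)\le\delta$. Therefore, with probability at least $1-\delta$,
\[
|R(\hbt)-\hat R(\hbt)|\le\frac{C}{\sqrt{3N\delta}}+\frac{12\eta^2S}{N\delta}.
\]
At a fixed confidence level, the term that depends on dropout is thus of order $1/N$.

\subsection{Relation to Pointwise Hypothesis Stability}
Neither of the following remarks is used in the proof.

\begin{remark}
The intermediate PHS bounds of \cite{xie} can be recovered by condensing the argument given there. As in that argument, let the devices train separately, let $f=\ell_k(\cdot,x_{k,j})+\lambda p_k\|\cdot-\theta_0\|^2$ be $\eta$-Lipschitz, and let \eqref{eq:growth} hold with $1/2$. Put $\Delta=f(\hat\theta_k^{k,j})-f(\hat\theta_k)$. The point $\hat\theta_k^{k,j}$ minimizes the sum of the other $n_k-1$ penalized losses, so
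\[
\tfrac12n_k\mu_kr_{k,j}^2\le\Delta\le\eta\, r_{k,j}.
\]
Hence $0\le\Delta\le2\eta^2/(n_k\mu_k)$, which gives \cite[Theorem~1]{xie}. Averaging with weights $n_k/N$ gives the bound $2\eta^2S/N$ of \cite[Theorem~2]{xie}.
\end{remark}

\begin{remark}
Bypassing PHS also avoids a difficulty with \cite[Lemma~1]{xie} as worded. Leave-one-out PHS at a single sample size does not by itself control the gap. Let $x$ be uniform on $[0,1]$, and let a set $A$ have loss $\bm 1\{x\notin A\}$. Consider the rule that returns the sample when given $N$ points and returns $[0,1]$ when given $N-1$ points. Its PHS is $0$, while its gap is $1$. Our proof works with the distance between the minimizers and is not affected.
\end{remark}

\section{Conclusion}
We have given an elementary proof of the FedLoDrop generalization error bound. Empirical optimality and population optimality together reduce the problem to the mean gap and the variance of a sum of independent variables. As in \cite{xie}, the bound concerns exact minimizers of the penalized objective that satisfy a closeness condition. Verifying such a condition for the iterates of a practical optimizer is a separate question.

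\appendices
\section{Proof of Lemma~\ref{lem:mean}}\label{app:mean}
Fix $k,j$ and let $h=\hat F-\hat F^{k,j}$. By \eqref{eq:loo} and Assumption~\ref{as:loss}, $h$ depends only on $\theta_k$ and is $(2\eta/N)$-Lipschitz. Assumption~\ref{as:growth} and the inequality $\hat F^{k,j}(\hbt^{k,j})\le\hat F^{k,j}(\hbt)$ give
\begin{align*}
\frac{4n_k\mu_k}{9N}\,r_{k,j}^2
&\le\hat F(\hbt^{k,j})-\hat F(\hbt)\\
&\le h(\hbt^{k,j})-h(\hbt)\le\frac{2\eta}{N}\,r_{k,j}.
\end{align*}
Thus $r_{k,j}\le9\eta/(2n_k\mu_k)$.

Write $G(\bt)=\frac1N\sum_{k,j}g_{k,j}(\theta_k)$, where
\[
g_{k,j}(u)=\E_{x\sim P_k}\big[\ell_k(u,x)-\ell_k(u,x_{k,j})\big].
\]
By Assumption~\ref{as:loss}, $g_{k,j}$ is bounded and $2\eta$-Lipschitz. Since $\hbt^{k,j}$ is independent of $x_{k,j}$, we have $\E\,g_{k,j}(\hat\theta_k^{k,j})=0$. Therefore
\[
\E\,g_{k,j}(\hat\theta_k)\le2\eta\,\E\,r_{k,j}\le\frac{9\eta^2}{n_k\mu_k}.
\]
Summing over $j$ and $k$ and dividing by $N$ proves the lemma.\hfill$\square$

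\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Assumption~\ref{as:loss} gives $|G|\le C$. Since $\hat F$ has a minimum on $\Theta$, the function $F=\hat F+G$ is bounded below there. Given $\varepsilon>0$, choose a nonrandom $\bt^*\in\Theta$ with $F(\bt^*)\le\inf_\Theta F+\varepsilon$. Write $G(\hbt)=X+Y$, where $Y=G(\bt^*)$ and
\[
X=\underbrace{F(\hbt)-F(\bt^*)}_{\ge-\varepsilon}
+\underbrace{\hat F(\bt^*)-\hat F(\hbt)}_{\ge0}.
\]
The variable $Y$ is the average of $N$ independent centered variables, each confined to an interval of length $C$. Hence $\E Y=0$ and $\E Y^2\le C^2/(4N)$. Since $X\ge-\varepsilon$ and $\E X=\E\,G(\hbt)$, Lemma~\ref{lem:mean} gives
\[
\E|X|\le\E X+2\varepsilon\le\frac{9\eta^2S}{N}+2\varepsilon .
\]
If $|X+Y|>s$, then $|X|\ge s-|Y|$, and so
\[
s|X|+Y^2\ge s^2-s|Y|+Y^2\ge\tfrac34s^2 .
\]
Markov's inequality applied to $s|X|+Y^2$ now yields
\[
\Pr\{|G(\hbt)|>s\}\le\frac{4}{3s^2}\left(\frac{9s\eta^2S}{N}+2s\varepsilon+\frac{C^2}{4N}\right).
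\]
Letting $\varepsilon\to0$ proves \eqref{eq:tail}.

Finally, let $s$ be the right side of \eqref{eq:main}, so that $3N\delta s^2=C^2+36C\eta^2S$. If $s\ge C$, then \eqref{eq:main} holds surely, because $|G|\le C$. If $s<C$, the right side of \eqref{eq:tail} is at most $\delta$.\hfill$\square$

\begin{thebibliography}{11}
\bibitem{hu}
E.~J. Hu, Y.~Shen, P.~Wallis, Z.~Allen-Zhu, Y.~Li, S.~Wang, L.~Wang, and W.~Chen, ``LoRA: Low-rank adaptation of large language models,'' in \emph{Proc. ICLR}, 2022.

\bibitem{fu}
Z.~Fu, H.~Yang, A.~M.-C. So, W.~Lam, L.~Bing, and N.~Collier, ``On the effectiveness of parameter-efficient fine-tuning,'' in \emph{Proc. AAAI}, 2023, arXiv:2211.15583.

\bibitem{lin}
Y.~Lin, X.~Ma, X.~Chu, Y.~Jin, Z.~Yang, Y.~Wang, and H.~Mei, ``LoRA dropout as a sparsity regularizer for overfitting control,'' arXiv:2404.09610, 2024.

\bibitem{xie}
S.~Xie, D.~Wen, C.~You, Q.~Chen, M.~Bennis, and K.~Huang, ``FedLoDrop: Federated LoRA with dropout for generalized LLM fine-tuning,'' arXiv:2510.12078, 2025.

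\bibitem{be}
O.~Bousquet and A.~Elisseeff, ``Stability and generalization,'' \emph{J. Mach. Learn. Res.}, vol.~2, pp.~499--526, 2002.

\bibitem{fv}
V.~Feldman and J.~Vondr\'ak, ``Generalization bounds for uniformly stable algorithms,'' in \emph{Proc. NeurIPS}, 2018, arXiv:1812.09859.

\bibitem{bkz}
O.~Bousquet, Y.~Klochkov, and N.~Zhivotovskiy, ``Sharper bounds for uniformly stable algorithms,'' in \emph{Proc. COLT}, 2020, pp.~610--626.

\bibitem{nn}
T.~Nguyen-Cung and B.~T. Nguyen, ``Logarithmic-free moment and generalization bounds for uniformly stable algorithms,'' arXiv:2608.09870, 2026.

\bibitem{rmp}
A.~Rakhlin, S.~Mukherjee, and T.~Poggio, ``Stability results in learning theory,'' \emph{Anal. Appl.}, vol.~3, no.~4, pp.~397--417, 2005.

\bibitem{ssss}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan, ``Learnability, stability and uniform convergence,'' \emph{J. Mach. Learn. Res.}, vol.~11, pp.~2635--2670, 2010.

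\bibitem{cp}
Z.~Charles and D.~Papailiopoulos, ``Stability and generalization of learning algorithms that converge to global optima,'' in \emph{Proc. ICML}, 2018, arXiv:1710.08402.
\end{thebibliography}

\end{document}
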